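# $\ell^0$-Graph on Discrete Data: Sharp Thresholds for Subspace-Sparse Representation

Claude

*Autonomous unpublished manuscript*

## Abstract

The $\ell^0$-graph clusters data in a union of subspaces by writing each point as a sparsest combination of the others. This representation is known to be subspace-sparse almost surely when the data have continuous distributions. That assumption excludes integer-valued and other discrete data. In this paper we remove it. We first prove a failure bound for distributions with atoms, whose continuous case is the original theorem. We then allow arbitrary independent coefficients, even random signs, with no condition on moments or principal angles. Let $n$ be the number of points, and let $g$ be the least number of dimensions by which one subspace extends outside another. For a fixed number of subspaces, every optimal representation is subspace-sparse with high probability if $g\ge n^{2/3+\varepsilon}$. For subspaces of a common dimension $r$, it suffices that $g\ge C\log^2n/\log\log n$ and $n\le r^{3/2+g/(2r)-\varepsilon}$. Matching counterexamples show that all three thresholds are sharp.

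## 1. Introduction

High dimensional data are often well described by a few low dimensional subspaces, and subspace clustering seeks the corresponding partition. Sparse subspace clustering methods represent each point by a few other points and use the coefficients as the weights of a similarity graph. Their analysis rests on the representation being subspace-sparse: each point should use only points of its own subspace.

For Sparse Subspace Clustering (SSC), which minimizes the $\ell^1$-norm, this property is proved for independent subspaces or under conditions involving the angles between subspaces [1, 2]. The paper introducing the $\ell^0$-graph [3, Theorem 1] shows that the $\ell^0$-norm needs no such condition. Distinct subspaces suffice, provided a subspace of dimension $d_k$ carries at least $d_k+1$ i.i.d. points from a continuous distribution. Later versions add a "no free lunch" theorem [4]. Wang, Wang and Singh [5] relate the $\ell^0$ problem to minimal unions of subspaces and repair graph connectivity for points in general position. Yang and Li [6] handle noise. Their deterministic guarantee assumes general position and a positive distance from each point to the spans that involve other clusters, and their random model is uniform on spheres.

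These results do not cover discrete distributions. If the coefficients are signs, then among any $2d_k-1$ points there are $d_k$ whose first two coefficients have the same ratio, so general position fails with certainty. Moreover, a wrong set of neighbors can now represent a point with positive probability, and there are exponentially many such sets. We determine when the $\ell^0$-graph nevertheless succeeds. There are three contributions.

- **A Failure Bound for Distributions with Atoms.** Theorem 1 holds for every arrangement of distinct subspaces and contains the theorem of [3] as a special case.
- **Subspace-Sparse Representation for Discrete Coefficients.** Theorem 2 allows atoms of any fixed mass below one. It needs only $d_k+1$ points per subspace, and the bases may be arbitrarily ill-conditioned.
- **Sharpness.** Theorem 3 matches each of the three thresholds in Theorem 2. In particular, adding data can destroy subspace-sparsity even for disjoint subspaces, which cannot happen for continuous data.

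The closest result on discrete data is due to Ferber, Sah, Sawhney and Zhu [7]. For fixed $\delta>0$, they show that $n=r^{1+1/(2(1-\delta))+o(1)}$ is the threshold for every $(1-\delta)r$ columns of a random $r\times n$ sign matrix to be independent. Our sample size exponent comes from the same first moment count. Here, however, several random matrices are coupled through arbitrary real bases, and relations among as many as $r+1$ points must be excluded.

The next subsection recalls the $\ell^0$-graph. Section 2 states the guarantees and Section 3 their sharpness. Complete proofs are in the supplement that follows the references. Logarithms are natural, and $\alpha^i$ is the $i$-th column of a matrix $\alpha$.

### 1.1. Sparse Subspace Clustering and $\ell^0$-Graph

Let $\mathcal S_1,\dots,\mathcal S_K\subseteq\mathbb R^d$ be distinct subspaces of dimensions $d_k\ge1$. The data $X=[x_1,\dots,x_n]$ consist of $K$ clusters, and cluster $k$ has $n_k$ points of $\mathcal S_k$. The $\ell^0$-graph is built from a solution of
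$$\min_\alpha\|\alpha\|_0\quad\text{s.t.}\quad X=X\alpha,\ \ \operatorname{diag}(\alpha)=0.\tag{1}$$
A solution is *subspace-sparse* if, for every $i$ in cluster $k$, all points used by $\alpha^i$ lie in $\mathcal S_k$. We say that the $\ell^0$-graph *succeeds* if (1) is feasible and every optimal solution is subspace-sparse.

With $\mathcal S_0=\{0\}$, define the *gap* of the arrangement by
$$g=\min\{\dim(\mathcal S_k+\mathcal S_l)-\dim\mathcal S_k:\ 0\le k,l\le K,\ \mathcal S_l\not\subseteq\mathcal S_k\}.$$
Every arrangement, nested or not, has $1\le g\le\min_kd_k$. For $K\ge2$ subspaces of dimension $r$, the largest pairwise intersection has dimension $r-g$.

**Table 1.** Assumptions under which the $\ell^0$-graph succeeds, for fixed $K$ and $n_k\ge d_k+1$.

| Result | Data | Subspaces and size |
|---|---|---|
| [3, 4] | continuous | distinct |
| Theorem 1 | small mass on proper subspaces | distinct |
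| Theorem 2(a) | independent coefficients, atoms at most $p<1$ | $g\ge Cn^{2/3+\varepsilon}$ |
| Theorem 2(b) | the same | $d_k=r$, $\ g\ge C\frac{\log^2n}{\log\log n}$, $\ n\le r^{3/2+g/(2r)-\varepsilon}$ |

## 2. $\ell^0$-Induced Sparse Subspace Clustering with Atoms

**Theorem 1** (*Failure Bound for Arbitrary Distinct Subspaces*). Suppose the points are independent and $n_k\ge d_k+1$. Suppose that, for some $p\in[0,1)$, each point of cluster $k$ satisfies $\Pr(x_i\in H)\le p^{\,d_k-\dim H}$ for every proper subspace $H\subset\mathcal S_k$. Then the $\ell^0$-graph fails with probability at most
$$\sum_{k=1}^Kn_k\left[\frac{p^{\,n_k-d_k}}{1-p}+\Big(\frac{en}{d_k}\Big)^{d_k}p^{\,g}\right].$$

Continuous distributions have $p=0$, which gives the theorem of [3]. The bound is useful only for small $p$. To reach every $p<1$ we use the following model.

**Product model.** The points of cluster $k$ are $x_i=U_k\xi_i$, where the columns of $U_k$ are any basis of $\mathcal S_k$. The vectors $\xi_i$ are independent, and identically distributed within each cluster. Each has independent coordinates, none of which takes any single value with probability above $p$.

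Different coordinates and clusters may have different laws. The points may also be normalized afterwards, since nonzero rescaling does not change the optimal supports in (1).

**Theorem 2** (*$\ell^0$-Induced Subspace-Sparse Representation for Discrete Data*). For $p<1$ and $0<\varepsilon<1/4$ there is $C=C(p,\varepsilon)$ with the following property. In the product model, suppose that $n\ge C$, that $n_k\ge d_k+1$ for all $k$, and that one of the following holds:

**(a)** $g\ge K^2n^{2/3+\varepsilon}$;

**(b)** all subspaces have dimension $r$, and
$$g\ge CK\frac{\log^2n}{\log\log n},\qquad n\le r\Big(\frac rK\Big)^{\frac{r+g}{2r}-\varepsilon}.$$

Then the $\ell^0$-graph succeeds with probability at least $1-1/n$.

For example, with $K$ fixed and $n\le r^{1.49}$, the subspaces may share all but $O(\log^2r/\log\log r)$ of their $r$ dimensions. Disjoint subspaces tolerate $n\le r^{1.99}$.

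*Sketch of the Proof.* A failure produces a short linear relation across clusters. Consider its coefficient vector within one cluster. If a random row is very unlikely to annihilate this vector, a few spare dimensions pay for the union bound over all supports. Otherwise the vector lies in one of a small number of low dimensional subspaces. We fix these subspaces and expose the clusters one at a time, passing to quotients so that the bases $U_k$ never enter the estimates. The details are in Sections B and C. ∎

## 3. Sharpness of the Thresholds

**Theorem 3** (*Failure beyond Each Threshold*). Fix $0<\varepsilon<1/4$ and let $r\to\infty$. There are instances of the product model with uniform $\pm1$ coefficients and $n_k\ge d_k+1$ of each of the following kinds:

1. $K=2$, $\ r<n\le2r+2$, and $g\ge n^{2/3-\varepsilon}$.
2. $K=2$, $\ d_1=d_2=r$, $\ n\le2r^{1+\varepsilon}$, and any prescribed gap $1\le g\le\frac\varepsilon5\log^2r/\log\log r$.
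3. $K=3$, all $d_k=r$, any prescribed gap $1\le g\le r$, and $n\le r^{3/2+g/(2r)+\varepsilon}$.

In each, with probability tending to one, (1) is feasible and no optimal solution is subspace-sparse.

Thus, for fixed $K$, the exponent $2/3$ in (a), the order of the gap in (b), and the sample size exponent in (b) cannot be improved in general. The first example also shows that equal dimensions are essential in (b).

## 4. Conclusion

We have extended the guarantee of the $\ell^0$-graph to distributions with atoms, and found the sharp gap and sample size thresholds for independent coefficients. Like the theorem of [3], these results concern global optima of (1) on noiseless data. They do not provide a faster solver, and we do not claim that the dependence on a growing $K$ is optimal.

---

# Supplement

Call a vector *full* if it has no zero entry. A *circuit* is a minimal linearly dependent set of data points, so its relation has a full coefficient vector. A circuit $\Gamma$ is *bad* if, for some $k$, it contains a point of cluster $k$ and a point outside $\mathcal S_k$, and $|\Gamma|\le d_k+1$.

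Problem (1) separates over columns, and an optimal column uses linearly independent points. Hence the $\ell^0$-graph succeeds if both of the following hold.

- **(F)** Each cluster spans its subspace after the removal of any one point.
- **(N)** There is no bad circuit.

## A. Proof of Theorem 1

We may assume $p>0$, since the case $p=0$ follows by taking a limit.

For (F), remove a point of cluster $k$ and expose the others in order. Count those that fall in the current span while it has codimension $j$ in $\mathcal S_k$. These counts are dominated by independent variables $G_j$ with $\Pr(G_j\ge t)=p^{jt}$. Failure to span requires their sum to be at least $f=n_k-d_k$. This has probability at most
$$\mathbb E\,p^{\,f-\sum_{j\ge2}G_j}=p^f\prod_{j=2}^{d_k}\frac{1-p^j}{1-p^{j-1}}\le\frac{p^f}{1-p}.$$

For (N), note that a point of cluster $l$ lies in a fixed subspace $Z$ with probability at most $p^{\dim(Z+\mathcal S_l)-\dim Z}$. Fix $x_i$ in cluster $k$ and $s\le d_k$ other points, one of which, $x_j$, belongs to a cluster $l$ with $\mathcal S_l\not\subseteq\mathcal S_k$. Condition on the remaining $s-1$ points, with span $W$. A circuit requires $x_j\in W+\mathcal S_k$, and then $x_i\in W+\mathbb Rx_j$. The probability is at most
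$$p^{\dim(W+\mathcal S_k+\mathcal S_l)-\dim(W+\mathcal S_k)}\cdot p^{\dim(W+\mathcal S_k)-s}\le p^g.$$
For each $i$ there are at most $(en/d_k)^{d_k}$ such sets. ∎

## B. Probabilistic Lemmas

### B.1. Concentration

Put $\mu=(1-p)/2$ and $\psi(\theta)=\sum_i(1-\cos2\pi\theta_i)$. Let $Y$ have independent coordinates, each a difference of two independent Poisson variables of mean $\mu/2$. Then $\mathbb Ee^{2\pi\mathrm i\,\theta\cdot Y}=e^{-\mu\psi(\theta)}$. For $\alpha\in\mathbb R^s$ define
$$\rho(\alpha)=\Pr(Y\cdot\alpha=0)=\lim_{T\to\infty}\frac1{2T}\int_{-T}^Te^{-\mu\psi(t\alpha)}\,dt.$$
Deleting coordinates cannot decrease $\rho$. Since $1-\cos2\pi t\ge8t^2$ for $|t|\le1/2$,
$$\int_0^1e^{-\lambda(1-\cos2\pi t)}dt\le\lambda^{-1/2},\qquad\frac1N\sum_{u\bmod N}e^{-\lambda(1-\cos(2\pi u/N))}\le\frac1N+\lambda^{-1/2}.\tag{2}$$
For full $\alpha\in\mathbb R^s$, Hölder's inequality bounds $\rho(\alpha)$ by the integral in (2) with $\lambda=\mu s$. That integral is less than one. So there is $a=a(p)\in(0,1/2]$ such that
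$$\rho(\alpha)\le\min\{(\mu s)^{-1/2},\,(2+s)^{-a}\}\qquad\text{for all full }\alpha\in\mathbb R^s.\tag{3}$$

**Lemma 1.** If $\zeta_1,\dots,\zeta_s$ are i.i.d. with atoms at most $p$, then $\Pr(\sum\alpha_i\zeta_i=z)\le\rho(\alpha)$ for every $z$.

*Proof.* Let $\phi(t)=\mathbb Ee^{2\pi\mathrm it\zeta_1}$. Let $w$ be the difference of two independent copies of $\zeta_1$, conditioned to be nonzero. Then
$$|\phi(t)|\le e^{-(1-|\phi(t)|^2)/2}\le e^{-\mu\,\mathbb E(1-\cos2\pi tw)}.$$
Jensen's inequality gives $\prod_i|\phi(t\alpha_i)|\le\mathbb E_we^{-\mu\psi(tw\alpha)}$. The mean over $t$ of the left side bounds every atom of the sum. By dominated convergence, the mean of the right side is $\rho(\alpha)$. ∎

**Lemma 2** (*One Cluster*). Let $X'=U_k\Xi$ consist of $s$ given points of cluster $k$. Fix subspaces $V\subseteq\mathbb R^s$ and $W\subseteq\mathbb R^d$, a real $b>0$ and an integer $\delta$. Consider the event that

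- $X'\alpha\in W$ for some $\alpha\in V$ with $\rho(\alpha)\le e^{-b}$, and
- $\dim(W+\mathcal S_k)-\dim(W+X'V)\ge\delta$.

Its probability is at most $d_k^{\dim V}e^{-b\delta}$. If $\delta\ge0$, it is also at most $(d_ke^{-b})^\delta$.

*Proof.* The first bound is trivial for $\delta<0$, so let $\delta\ge0$. Choose $m$ columns of $U_k$ that form a basis of $(W+\mathcal S_k)/W$, and condition on the rows of $\Xi$ belonging to the other columns. In this basis, the map $\alpha\mapsto X'\alpha\bmod W$ has $m$ independent rows, each a row of $\Xi$ plus a fixed vector. By Lemma 1, each annihilates a given $\alpha$ with probability at most $\rho(\alpha)$.

On the event, the map has rank at most $h_0=\min(m-\delta,\dim V-1)$ on $V$. For any $h_0\le h\le m$, some $h$ rows therefore have the same kernel in $V$ as the whole map. Given these rows, select $\alpha$ in their kernel with $\rho(\alpha)\le e^{-b}$. All other rows must annihilate it. The probability is thus at most $\binom mhe^{-b(m-h)}$. Take $h=h_0$ and $h=m-\delta$. ∎

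### B.2. Covering the Concentrated Vectors

We need a counting statement of inverse Littlewood–Offord type, related to those of [8, 9].

**Lemma 3.** Let $0<\eta<1$ and $\gamma=\eta\mu/100$. For large $s$ and $0<b\le\gamma s$, there is a family $\mathcal V(s,b)$ of subspaces of $\mathbb R^s$, each of dimension at most $4b/\mu$, that covers all full $\alpha$ with $\rho(\alpha)\ge e^{-b}$ and satisfies
$$\sum_{V\in\mathcal V(s,b)}e^{\gamma s\dim V}\le\big(e^bs^{-1/2+\eta}\big)^s.$$

The proof counts subspaces as kernels of random matrices and compares with a lazier walk, following [10]. Inequality (5) below is a version of [11, Proposition 2.1]. The auxiliary Lemma 4 stops at the first scale of excess concentration, a 2-adic form of the threshold in [12]. It also uses Halász's level sets and Rudin's Riesz product argument.

**Lemma 4.** Let $M$ be an $s\times s$ matrix whose rows are independent copies of $Y$. For large $s$, the probability that $Mv=0$ for some full $v\in\mathbb Z^s$ with $\rho(v)\ge e^{-\mu s/50}$ is at most $(C_\mu\log s/\sqrt s)^s$.

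*Proof.* Put $\sigma=\lceil s/\log^2s\rceil$ and $Q=\lceil4\mu^{-1}\log s\rceil$, so that $Q\sigma=O(s/\log s)$. For an integer vector $w$ and a power of two $q$, let
$$F_q(w)=\sum_{u\bmod q}e^{-\mu\psi(uw/q)}.$$
Fourier inversion gives $\Pr(Y\cdot w\equiv z\bmod q)\le F_q(w)/q$, with equality at $z=0$. In particular $F_1=1$, $F_{2q}\le2F_q$ and $F_q(w)\ge q\rho(w)$.

*Eliminating columns.* Let $I$ be a set of at most $Q\sigma$ columns, and put $s'=s-|I|\ge s/2$. The integer left kernel of $M_I$ is a direct summand of $\mathbb Z^s$ of rank at least $s'$. So there is an integer $s'\times s$ matrix $B_I$, depending only on $M_I$, with $B_IM_I=0$ and with an odd $s'\times s'$ minor. If $B_Iy\equiv0\bmod q$, the $s'$ entries of $y$ indexed by this minor are determined modulo $q$ by the others. Hence, for fixed $w$,
$$\Pr(B_IM_{I^c}w\equiv0\bmod q\mid M_I)\le(F_q(w)/q)^{s'}.\tag{4}$$

Partition the coordinates of $v$ into nonempty classes $I_1,I_2,\dots$ by increasing 2-adic valuation. For $I=I_1\cup\dots\cup I_{l-1}$, divide $v_{I^c}$ by the largest possible power of two. The resulting vector $w$ is odd exactly on $I_l$. It satisfies $B_IM_{I^c}w=0$ and $\rho(w)\ge\rho(v)$.

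*Case 1: $|I_l|\le\sigma$ for all $l\le Q$.* Fix these sets. The $l$-th equation, reduced modulo 2, depends only on the columns in $I_1\cup\dots\cup I_l$. We have $F_2(w)/2\le(1+e^{-2\mu})/2\le e^{-\mu/2}$. By (4), its probability given the earlier columns is at most $e^{-\mu s/4}$. This case contributes at most $(s^\sigma e^{-\mu s/4})^Q\le s^{-s/2}$.

*Case 2: $|I_l|>\sigma$ for some $l\le Q$.* Take the first such $l$, with its $I$ and $w$. Put $L=3+\mu^{-1/2}$, and let $q$ be the least power of two with $F_q(w)>L$. Then
$$F_q(w)\le2L,\qquad q\le2Le^{\mu s/50}\le e^{\mu s'/8}.$$
The residues $u$ of additive order at most $\sqrt\sigma$ form a subgroup of size at most $\sqrt\sigma$. By Hölder's inequality over $\sigma$ odd coordinates of $w$, and by (2), they contribute at most $1+\mu^{-1/2}$ to $F_q(w)$. It follows that $w$ has one of two properties:

- **(P1)** More than $s^3$ residues $u$ have $\psi(uw/q)\le s'/8$.
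- **(P2)** Some $u$ of order greater than $\sqrt\sigma$ has $\psi(uw/q)\le3\mu^{-1}\log s$.

Indeed, otherwise $F_q(w)\le1+\mu^{-1/2}+s^3s^{-3}+qe^{-\mu s'/8}\le L$. We now bound the probability of each property for $w$ uniform modulo $q$.

Under (P1), the residues in question include $m=\lceil2\log s\rceil$ elements $u_1,\dots,u_m$ with no nontrivial $\{0,\pm1\}$ relation. They can be chosen greedily because $3^m\le s^3$. Use $e^t\le\cosh1+t\sinh1$ on $[-1,1]$ and expand the product. For $x$ uniform modulo $q$, this gives
$$\mathbb E\exp\Big(-\sum_j\big(1-\cos(2\pi u_jx/q)\big)\Big)\le(e^{-1}\cosh1)^m\le e^{-m/2}.$$
By Markov's inequality and a union bound, (P1) has probability at most $q^me^{ms'/8-ms'/2}\le e^{-ms'/4}\le s^{-s'/2}$.

For (P2), apply Markov's inequality to $e^{-\sigma\psi}$ and use (2). The probability is at most $q\,e^{3\sigma\mu^{-1}\log s}(2/\sqrt\sigma)^{s'}$.

So at most $(Cq/\sqrt\sigma)^{s'}$ residue vectors can occur. By (4), each has probability at most $(2L/q)^{s'}$. Sum over at most $2^s$ sets $I$ and at most $s$ values of $q$. Since $\sigma^{s-s'}=e^{O(s)}$, the lemma follows. ∎

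*Proof of Lemma 3.* For a rational subspace $V\subseteq\mathbb R^s$ of dimension $R$, put $\rho(V)=\Pr(Y\perp V)$. Define $Y'$ and $\rho'$ in the same way with $\mu/4$ in place of $\mu$. Then $\rho(V)=\int e^{-\mu\psi}$, where the integral is against Haar probability on the torus $(V+\mathbb Z^s)/\mathbb Z^s$. In particular $\rho\le\rho'$. We claim that
$$\rho(V)\le2e^{-\mu R/8}\rho'(V).\tag{5}$$

Let $E=\{\psi\le R/4\}$. Its complement contributes at most $e^{-3\mu R/16}\rho'(V)$. The doubling map on the torus preserves Haar measure, and its kernel is a binary linear code of dimension $R$ in $\{0,\frac12\}^s$. If two points of $E$ differ by a codeword of weight $w$, their values of $\psi$ sum to at least $2w$, so $w\le R/4$. A codeword is determined by $R$ suitable coordinates. Hence $E$ contains at most a fraction $2^{-R}\sum_{w\le R/4}\binom Rw\le e^{-R/8}$ of each fiber. As $\psi(2\theta)\le4\psi(\theta)$, the set $E$ contributes at most $e^{-R/8}\rho'(V)$. This proves (5).

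By parity, the atoms of $Y_1$ are at most $(1+e^{-2\mu})/2\le e^{-\mu/2}$. Conditioning on $\dim H$ coordinates that determine a vector of a subspace $H$ gives Odlyzko's bound
$$\Pr(Y\in H)\le e^{-\mu\operatorname{codim}H/2},\qquad\Pr(Y'\in H)\le e^{-\mu\operatorname{codim}H/8}.\tag{6}$$

*The family.* Given $\alpha$, start from the smallest rational subspace $V$ containing it, for which $\rho(V)=\rho(\alpha)$. Replace $V$ by a larger rational subspace as long as this increases $\rho(V)e^{\gamma\dim V}$. Let $\mathcal V(s,b)$ consist of the final subspaces.

A member of dimension $R$ has $\rho(V)\ge e^{-b-\gamma R}$. By (6), $R\le4b/\mu$, and so $\rho(V)\ge e^{-2b}\ge e^{-\mu s/50}$. Conditioned on $Y\perp V$, a rational subspace of codimension $j$ in $V^\perp$ has probability at most $e^{-\gamma j}$, since otherwise $V$ could be enlarged. Conditioned copies of $Y$ therefore complete any independent set of integer vectors in $V^\perp$ to a basis, with no wasted draw, with probability at least $c_0=\prod_{j\ge1}(1-e^{-\gamma j})>0$.

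Let $N_R$ be the number of members of dimension $R$.

*Small $R$.* For $M$ as in Lemma 4, $\Pr(\ker M=V)\ge c_0\rho(V)^s$. These events are disjoint. Each $V$ contains a full integer vector $v$, and $\rho(v)\ge\rho(V)$. Hence
$$N_Re^{\gamma Rs}\le c_0^{-1}e^{bs+2\gamma Rs}(C_\mu\log s/\sqrt s)^s.$$
For $R\le24\mu^{-1}\log s$, we have $e^{2\gamma Rs}\le s^{\eta s/2}$.

*Large $R$.* Replace the first $h=\lfloor s/2\rfloor$ rows of $M$ by copies of $Y'$, and condition on all rows being orthogonal to $V$. By (6), each of these $h$ rows lies in the span of its predecessors with probability at most $e^{-\mu s/16+\mu s/50}$. They are thus linearly independent with probability at least $1/2$. So the kernel equals $V$ with unconditional probability at least $\frac{c_0}2\rho'(V)^h\rho(V)^{s-h}$. Disjointness, (5) and $h\ge s/3$ give
$$N_Re^{\gamma Rs}\le2c_0^{-1}2^he^{bs+(2\gamma-\mu/24)Rs}\le2c_0^{-1}2^he^{bs-\mu Rs/48}.$$
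For $R>24\mu^{-1}\log s$, we have $e^{-\mu Rs/48}\le s^{-s/2}$. Summing over $R$ proves the lemma. ∎

### B.3. Spanning

**Lemma 5.** If $r=d_k$ is large, then $r$ given points of cluster $k$ are linearly dependent with probability at most $\exp(-r^{1/3})$.

*Proof.* Dependence gives a full relation $\alpha$ on some $s$ of the points. We use Lemma 2 with $W=\{0\}$, and Lemma 3 with $\eta=1/4$.

- If $s\le\sqrt r$, take $V=\mathbb R^s$ and use (3). The sum over supports is at most $r^{2s}e^{-a(r-s)}$.
- If $s>\sqrt r$ and $\rho(\alpha)\le e^{-\gamma s/2}$, take $V=\mathbb R^s$ and $\delta=r-s+1$. The second bound of Lemma 2, summed over supports, gives at most $(r^2e^{-\gamma s/2})^{r-s+1}$.
- Otherwise put $b=\lfloor\log(1/\rho(\alpha))\rfloor<\gamma s/2$. By (3), $e^{-b}\le r^{-1/8}$. For a fixed support and a fixed $b$, the probability is at most
$$\sum_{V\in\mathcal V(s,b+1)}r^{\dim V}e^{-b(r-\dim V)}\le e^ss^{-s/4}e^{-b(r-s)}\le e^rr^{-r/8}.$$
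There are at most $r2^r$ choices of support and $b$.

Summing these bounds proves the lemma. ∎

## C. Proof of Theorem 2

Put $\eta=a\varepsilon/64$ and $\gamma=\eta\mu/100$. All estimates are for $n$ large in terms of $p$ and $\varepsilon$.

In (a), $d_k\ge g\ge n^{2/3}$. In (b), put $m=r/K$. The inequalities $Kr<n\le rm^{(r+g)/(2r)-\varepsilon}$ and $g\le r$ imply $K\le\sqrt r\le m$ and $n\le r^2$. Thus $d_k\ge\sqrt n$ in both cases, and by Lemma 5, (F) fails with probability at most $n^{-2}$.

It remains to prove (N). For a bad circuit $\Gamma$, let $X_k$ be the matrix of its $s_k$ points in cluster $k$. Write its relation as $\sum_kX_k\alpha_k=0$, with each $\alpha_k$ full.

### C.1. Arbitrary Dimensions

Put $\Lambda=\lfloor(g-2)/K\rfloor$, $s_*=n^{2/3+\varepsilon/2}$ and $b_*=\lfloor n^{1/3}\rfloor$. Then $Ks_*\log n=o(\Lambda)$ and $n\log n=o(b_*\Lambda)$.

**Step 1: passing to a quotient.** Among the clusters met by $\Gamma$, choose a maximal set $J$ with
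$$\dim\sum_{k\in J}\mathcal S_k\le\sum_{k\in J}s_k+\Lambda|J|.$$
The empty set qualifies. The set of all clusters met by $\Gamma$ does not, since their subspaces span at least $|\Gamma|-1+g$ dimensions. Put $T=\sum_{k\in J}\mathcal S_k$, and label the remaining clusters $1,\dots,N$. Then $\sum_{j\le N}X_j\alpha_j\in T$. For any such labeling, maximality gives
$$\dim(T+\mathcal S_1+\dots+\mathcal S_j)\ge\dim T+s_1+\dots+s_j+\Lambda\qquad(1\le j\le N).\tag{7}$$

**Step 2: three types of cluster.** We assign to each $j$ a number $b_j$ with $\rho(\alpha_j)\le e^{-b_j}$ and a subspace $V_j\ni\alpha_j$.

- If $s_j<s_*$, the cluster is *small*. Put $b_j=a$ and $V_j=\mathbb R^{s_j}$.
- If $s_j\ge s_*$ and $\rho(\alpha_j)\le e^{-b_*}$, it is *free*. Put $b_j=b_*$ and $V_j=\mathbb R^{s_j}$.
- Otherwise it is *structured*. Put $b_j=\lfloor\log(1/\rho(\alpha_j))\rfloor\in[1,b_*-1]$ and take $V_j\in\mathcal V(s_j,b_j+1)$.

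Label the clusters by decreasing $b_j$, so that the free ones are $1,\dots,f$, where $f\ge0$. Every other cluster has $\dim V_j\le s_*$. Hence $\sum_j\dim V_j\le R:=s_1+\dots+s_f+Ks_*$.

**Step 3: exposing the clusters.** Define an increasing chain and its increments by
$$Z_j=T+\sum_{l\le j}\mathcal S_l+\sum_{l>j}X_lV_l,\qquad\delta_j=\dim Z_j-\dim Z_{j-1}.$$
Since $\dim Z_0\le\dim T+R$, inequality (7) gives $\delta_1+\dots+\delta_j\ge\sum_{f<l\le j}s_l+\Lambda/2$ for $j\ge\max(f,1)$. As $b_1=\dots=b_f$, summation by parts yields
$$\sum_jb_j\delta_j\ge\sum_{j>f}b_js_j+b_1\Lambda/2.\tag{8}$$

Fix $J$, the labeling, the supports, and all $b_j,V_j,\delta_j$, subject to (8). Expose the clusters in the order $N,\dots,1$. When cluster $j$ is exposed, the space $W_j=T+\sum_{l<j}\mathcal S_l+\sum_{l>j}X_lV_l$ is already determined. We need $X_j\alpha_j\in W_j$, and we have $W_j+\mathcal S_j=Z_j$ and $W_j+X_jV_j=Z_{j-1}$. By Lemma 2, the joint probability is at most $n^R\exp(-\sum_jb_j\delta_j)$.

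**Step 4: the union bound.** For a structured cluster, the number of choices of support and $V_j$ is at most
$$(en/s_j)^{s_j}\big(e^{b_j+1}s_j^{-1/2+\eta}\big)^{s_j}\le e^{b_js_j},$$
because $s_*^{3/2-\eta}\ge e^2n$. The other supports have at most $n^R$ choices together. The set $J$, the labeling and the numbers $s_j,b_j,\delta_j$ have at most $n^{4K}$ choices. By (8), each of these contributes at most $n^{2R}e^{-b_1\Lambda/2}$.

If $f=0$, then $R=Ks_*$ and $b_1\ge a$. If $f\ge1$, then $R\le2n$ and $b_1=b_*$. In both cases $n^{4K+2R}e^{-b_1\Lambda/2}\le e^{-a\Lambda/4}\le n^{-2}$. This proves (a).

### C.2. Equal Dimensions

A bad circuit now has at most $r+1$ points and meets at least two clusters. Put
$$A=10/(\gamma\eta),\qquad t_1=\lceil AK\log n\rceil,\qquad b_*=\lfloor\gamma\eta m/2\rfloor.$$

**Step 1: no short relation modulo a subspace.** Let $g_0=r$, and $g_u=g$ for $1\le u\le K$. Cluster $0$ is empty. Consider the event that some $t$ points outside cluster $u$ have a full combination in $\mathcal S_u$.

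Some cluster supplies $s\ge t/K$ of these points. Apply Lemma 2 to it, with $V=\mathbb R^s$, with $W$ spanned by $\mathcal S_u$ and the other points, and with $\delta=g_u-t$. By (3) and a union bound, the event has probability at most $n^{2t}(2+t/K)^{-a(g_u-t)}$. This is at most $2^{-ag/4}$ whenever
$$t\le g_u/2\quad\text{and}\quad2t\log n\le\tfrac14ag_u\log(2+t/K).\tag{9}$$
By concavity, (9) at one value of $t$ implies it at all smaller positive values. It holds at $t=t_1$ if $C\ge16A/a$. If $g_u\ge\varepsilon r$, it also holds at $t=\eta r$, because $n\le r^2$ and $2+\eta m\ge r^{1/4}$.

We exclude all these events, at total cost at most $(K+1)n2^{-ag/4}\le n^{-2}$. Call cluster $k$ *large* if $s_k>\eta m$. Every bad circuit then has two properties.

1. For every $u\ge1$, its points outside cluster $u$ have rank at least $t_1$ modulo $\mathcal S_u$. Indeed, they are dependent modulo $\mathcal S_u$, while any $t_1$ or fewer of them are independent.
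2. It has a large cluster, since it has more than $\eta r$ points. If $g\ge\varepsilon r$, it has more than $\eta r$ points outside each cluster, and hence has two large clusters.

**Step 2: coefficients with small concentration.** Suppose $\rho(\alpha_u)\le e^{-b_*}$ for some $u$. Let $W$ be the span of the points of $\Gamma$ outside cluster $u$. By property 1, $\dim(W+\mathcal S_u)\ge r+t_1$, whereas $\Gamma$ spans at most $r$ dimensions. Lemma 2 applies with $V=\mathbb R^{s_u}$ and $\delta=t_1$. Since $b_*t_1\ge4r\log n$, the sum over $\Gamma$ and $u$ is at most $Kn^{2r+1}n^{-4r}\le n^{-2}$.

**Step 3: the remaining circuits.** Put $g'=g$ if $g\ge\varepsilon r$, and $g'=0$ otherwise. Put $\beta=(\frac12-2\eta)\log m$.

For each large cluster, let $b_k=\lfloor\log(1/\rho(\alpha_k))\rfloor$. By (3) and Step 2, $\beta\le b_k<b_*$. So $\alpha_k$ lies in some $V_k\in\mathcal V(s_k,b_k+1)$, and Lemma 3 gives
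$$\sum_{V_k}e^{\gamma\eta m\dim V_k}\le e^{(b_k-\beta)s_k}.\tag{10}$$

Fix $\Gamma$ and all $b_k,V_k$. Let $R=\sum\dim V_k$, and let $z\le\eta r$ be the number of points of $\Gamma$ outside the large clusters. Label the large clusters so that $b_1$ is the greatest of the $b_k$.

Let $W_1$ be spanned by those $z$ points and the spaces $X_kV_k$ with $k\ne1$. Then $X_1\alpha_1\in W_1$. Given all other clusters, Lemma 2 bounds the probability that such an $\alpha_1\in V_1$ exists by $n^Re^{-b_1(r-z-R)}$.

If $g'>0$, there is a second large cluster. Let $W_2$ be spanned by $\mathcal S_1$, the $z$ points, and the spaces $X_kV_k$ with $k\ne1,2$. Then $X_2\alpha_2\in W_2$, and the existence of such an $\alpha_2\in V_2$ does not depend on the points of cluster 1. We have $\dim(W_2+\mathcal S_2)\ge r+g$ and $\dim(W_2+X_2V_2)\le r+z+R$. So this event has probability at most $n^Re^{-\beta(g'-z-R)}$. If $g'=0$, this factor is at least one and can be included anyway.

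Multiply the two bounds and sum over the $V_k$. We may use (10), since $2\log n+b_1+\beta\le\gamma\eta m$. The large clusters have at most $r+1-z$ points, so the sum is at most
$$\exp\big[(b_1-\beta)(r+1-z)-b_1(r-z)-\beta(g'-z)\big]=e^{b_1-\beta}e^{-\beta(r+g'-2z)}\le e^rm^{-(r+g')/2+5\eta r}.$$

There are at most $r^K\le e^r$ choices of the $b_k$. The number of sets $\Gamma$ is at most
$$\Big(\frac{en}{r+1}\Big)^{r+1}\le e^{3r}m^{(r+g)/2-\varepsilon r}\le e^{3r}m^{(r+g')/2-\varepsilon r/2}.$$
As $5\eta\le\varepsilon/4$, the total is at most $e^{5r}m^{-\varepsilon r/4}\le n^{-2}$.

Together with (F) and Steps 1 and 2, the failure probability is at most $4n^{-2}\le1/n$. ∎

## D. Proof of Theorem 3

We first construct short representations by a second moment argument. It parallels the existence of short dependencies in [7], but has a prescribed target.

**Lemma 6.** Fix $\varepsilon\in(0,1)$ and let $h\to\infty$ through even integers. Let $u,v\ge0$ and $D=u+2v$, with $2h\le D\le5h$, and let $N\ge h^{D/(4h)+\varepsilon}$. Take $2h$ groups, each of $N$ independent uniform vectors $(y,w)\in\{\pm1\}^u\times\{\pm1\}^v$. Fix three target vectors with entries $\pm2$. With probability tending to one, one vector can be selected from each group so that the following equal their targets:

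- the sum of all $y$-parts;
- the sum of the first $h$ $w$-parts;
- the sum of the last $h$ $w$-parts.

*Proof.* For $\ell\in\{h,2h\}$, let $P_\ell\asymp\ell^{-1/2}$ be the probability that $\ell$ random signs sum to 2. Let $P_\ell^2f_\ell(j)$ be the probability that two such sums, sharing exactly $j$ signs, both equal 2. Conditioning on the first sum gives
$$f_\ell(j)\le C\sqrt{\ell/(\ell-j+1)}.\tag{11}$$
The Walsh expansion gives $f_\ell(j)=\sum_i\binom ji\kappa_i^2$, where $\kappa_i$ is the mean of a product of $i$ distinct signs given that the sum is 2. Here $\kappa_0=1$ and $\kappa_1=2/\ell$. For $j\le\ell/2$ we have $\binom ji\le(2j/\ell)^i\binom{\ell/2}i$, so
$$f_\ell(j)\le1+4j/\ell^2+(2j/\ell)^2f_\ell(\ell/2)\le1+C(j/\ell)^2.$$
For $j\ge\ell/2$, use (11) and the convexity of $-\log(\ell-j+1)$. Together these give $\log f_\ell(j)\le G(j/\ell)$ for the convex function $G(x)=Cx^2+(x-\frac12)_+\log h$.

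Let $Z$ count the successful selections. Two uniform selections agree in $j_1$ of the first $h$ groups and in $j_2$ of the last $h$, where $j_1,j_2$ are independent $\mathrm{Bin}(h,1/N)$ variables. By convexity of $G$,
$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}=\mathbb E\big[f_{2h}(j_1+j_2)^uf_h(j_1)^vf_h(j_2)^v\big]\le\big(\mathbb Ee^{DG(j_1/h)/2}\big)^2.$$
Use $\Pr(j_1=j)\le(eh/(jN))^j$ and split the last expectation into three ranges.

- The values $j\le h^{(1-\varepsilon)/2}$ contribute at most $e^{Ch^{-\varepsilon}}$ in total.
- Each larger $j\le h/2$ contributes at most $(Ch^{-\varepsilon/2})^j$, since $N\ge h^{1/2+\varepsilon}$.
- Each $j>h/2$ contributes at most $(Ch^{D/(4h)}/N)^j\le(Ch^{-\varepsilon})^j$, since $x-\frac12\le x/2$ on $[0,1]$.

The ratio is therefore $1+o(1)$, and $\Pr(Z>0)\to1$. ∎

In all three examples below, $d_1=r$, $n_1=r+1$, and no point of another cluster lies in $\mathcal S_1$. By Lemma 5, with probability tending to one, (1) is feasible and every $r$ points of cluster 1 are independent. A subspace-sparse column for a point of cluster 1 then needs $r$ nonzero entries. It suffices to represent one such point by fewer than $r$ others.

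**Example 1.** Let $h$ be an even integer nearest to $r^{2/3-\varepsilon/2}$. Put $g=\lceil\varepsilon h\rceil$ and $D=2h+g+1$. Take
$$\mathcal S_1=\mathbb R^{r-D}\times\mathbb R^D\times\{0\},\qquad\mathcal S_2=\mathbb R^{r-D}\times\{0\}\times\mathbb R^g,$$
with coordinate bases and $n_k=d_k+1$. The gap is $g$, and $g\ge n^{2/3-\varepsilon}$ for large $r$.

Fix $x$ in cluster 1. From the other $r$ points, form $2h$ groups of size $N=\lfloor r/(2h)\rfloor\ge h^{1/2+\varepsilon}$. Since $D/(4h)=\frac12+\frac\varepsilon4+o(1)$, Lemma 6 applies to the middle blocks, with $v=0$ and with $\varepsilon/2$ in place of $\varepsilon$. It gives $2h$ points whose sum differs from $2x$ by a vector of $\mathcal S_2$. Cluster 2 spans $\mathcal S_2$, so $x$ is represented by at most $2h+d_2=r-1$ points.

The other two examples use the following bases in $\mathbb R^{r+g}$, where $(y,w)\in\mathbb R^{r-g}\times\mathbb R^g$:
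$$U_1(y,w)=(y,w,0),\qquad U_2(y,w)=(y,0,w),\qquad U_3(y,w)=(y,w,w).$$
Any two of these subspaces span $\mathbb R^{r+g}$, so the gap is $g$.

**Example 2.** Use $U_1$ and $U_2$, with $n_2=\lceil r^{1+\varepsilon}\rceil$. Put $j=\lfloor\frac\varepsilon2\log_2r\rfloor$ and $t=\lfloor(j-1)/2\rfloor$. Let $H\subset\mathcal S_2$ be the subspace on which $y_1=\dots=y_j$. It has dimension $r-j+1$.

The number of points of cluster 2 in $H$ is binomial with mean at least $r^{1+\varepsilon/2}$. Conditioned on lying in $H$, they have uniform sign coefficients in a basis of $H$. By Lemma 5, they span $H$ with probability tending to one.

Consider sums of $t$ points of cluster 1, restricted to the coordinates $y_1,\dots,y_j$ and $w$. They take at most $(t+1)^{g+j}$ values. For large $r$,
$$\log\binom{r+1}t\ge\tfrac\varepsilon4\log^2r>(g+j)\log(t+1).$$
So two different subsets have the same restricted sum. Their difference is a signed sum of at most $2t$ distinct points, and it lies in $H$. Any one of these points is thus represented by at most $(2t-1)+(r-j+1)<r$ others.

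**Example 3.** Use all three bases. Let $h$ be the largest even integer with $2h<r$. Put $N=\lceil r^{(r+g)/(2r)+\varepsilon/2}\rceil$ and $n_2=n_3=hN$. Then $n\le r^{3/2+g/(2r)+\varepsilon}$ for large $r$.

Fix $x=(y,w,0)$ in cluster 1. Apply Lemma 6 with $u=r-g$, $v=g$, and $\varepsilon/4$ in place of $\varepsilon$. The first $h$ groups come from cluster 2 and the last $h$ from cluster 3. Take the targets $2y$, $-2w$ and $2w$. The $2h<r$ selected points sum to $(2y,2w,0)=2x$. ∎
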